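\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A-\arabic{assumption}}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\h}{{\mathrm H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\SINR}{\mathrm{SINR}}

\title{Polynomial Expansion Precoding of Arbitrary Order:\\ Optimal SINR in Massive MIMO with a Common Rayleigh Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

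\begin{document}
\maketitle

\begin{abstract}
Truncated polynomial expansion (TPE) precoding replaces the matrix inverse in regularized zero-forcing (RZF) by a polynomial with $J$ terms. M\"uller, Kammoun, Bj\"ornson and Debbah found its optimal large-system signal-to-interference-and-noise ratio (SINR) for each fixed $J$. We remove the restriction on $J$ in their model: one cell, proportional numbers $M$ of antennas and $K$ of users, Rayleigh fading with a common covariance of bounded norm and non-vanishing normalized trace, Gauss--Markov estimation errors, and a fixed signal-to-noise ratio. Their optimal value gives the best average rate and the best weighted minimum SINR for all $J$ simultaneously, with error $O(1/\log K)$, even if the coefficients may depend on the channel realization. Coefficients computed from the statistics attain it.

The optimal value is within $C/J$ of an explicit limit. Asymptotically, no linear precoder that is equivariant under unitary rotations of the antennas has a larger minimum SINR than this limit. The limit exceeds the best RZF value exactly when the channel estimates are imperfect and the covariance has at least two distinct nonzero eigenvalues. In suitable examples, $J=2$ already beats RZF by an arbitrarily large factor. For a fixed covariance spectrum and imperfect estimates, the gap to the limit decays geometrically in $J$, unless the limiting eigenvalue density has a cusp. In that case its exact order is $J^{-2}$.
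\end{abstract}

\section{Introduction}

A massive multiple-input multiple-output (MIMO) base station (BS) uses $M$ antennas to serve $K$ user terminals (UTs) at once \cite{Marzetta}. Regularized zero-forcing (RZF) is the standard way to suppress the resulting interference, and random matrix theory predicts its performance \cite{Wagner}. It needs a new matrix inverse for each channel realization. Truncated polynomial expansion (TPE) precoding of order $J$ needs only $2J-1$ matrix-vector products per symbol vector.

Polynomial filters were first used in multi-user detection \cite{Moshavi}. Honig and Xiao \cite{Honig} showed that their order need not scale with the system. Loubaton and Hachem \cite{Loubaton} used orthogonal polynomials to prove geometric convergence of the limiting performance to that of the Wiener filter. TPE precoding is due to Zarei \emph{et al.} \cite{Zarei} and M\"uller \emph{et al.} \cite{MKBD}. The main result of \cite{MKBD} is a deterministic equivalent of the SINR under transmit correlation and imperfect channel state information (CSI), together with its maximum $\gamma_J$ over the coefficients. Later work covers several cells \cite{Kammoun}, max-min designs \cite{Sifaou}, and user-specific covariances and coefficients \cite{Benzin}. In all these precoding analyses, $J$ stays fixed while $M,K\to\infty$.

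Growing degrees have been studied in other problems, including conjugate gradients \cite{DT}. The closest work of this kind is by Lu, Goodhill and Hu \cite{LGH}. They show that polynomial regression filters of logarithmic degree approach the best spectral filter, provided that filter is analytic. Filters that improve on ridge regression are also identified in \cite{LMS}. In the precoding problem, the best filter turns out not to be analytic in general.

In this paper, we keep the model of \cite{MKBD} and allow every order. The deterministic equivalent remains valid, uniformly in the coefficients, for $J\le c_0\log K$. At a larger logarithmic order, the SINR of a given polynomial may have no deterministic equivalent at all (Theorem~\ref{th:log}). Our main result is that the \emph{optimal} performance is nevertheless described by $\gamma_J$ for all $J$ simultaneously, and that $\gamma_J$ is within $C/J$ of an explicit limit $\gamma_\infty$ (Theorem~\ref{th:main}). No regularity of the covariance spectrum is assumed. The limit also bounds the asymptotic minimum SINR of every unitarily equivariant linear precoder (Theorem~\ref{th:equi}).

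On the basis of simulations, \cite{MKBD} suggests regarding RZF as an upper bound for TPE. We show that this fails whenever the CSI is imperfect and the covariance has two distinct nonzero eigenvalues (Theorem~\ref{th:rzf}). The best filter regularizes each sample eigenvalue differently, according to the shrinkage function of Ledoit and P\'ech\'e \cite{LP}. For a fixed spectrum and imperfect CSI, we also determine whether $\gamma_J$ converges geometrically or like $J^{-2}$ (Theorem~\ref{th:rate}).

\subsection{Notation}

For a square matrix of any size, $\av{\m A}=\frac1K\tr\m A$. The Euclidean and Frobenius norms are $\|\cdot\|$, the spectral norm is $\|\cdot\|_2$, and $\m e_k$ is the $k$th basis vector. We write $\m D_{\m a}=\diag(\m a)$, $\C^+=\{z:\Im z>0\}$, and $\mathcal P_J$ for the complex polynomials of degree less than $J$. The constants $C,c,c_0,c_1>0$ depend only on $\tau$, $P/\sigma^2$ and the bounds in Section~\ref{sec:model}, unless stated otherwise. The values of $C$ and $c$ may change between lines. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(K^{-d})$ for every $d$. It then holds for all large $K$ almost surely (a.s.).

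\section{System Model}\label{sec:model}

\subsection{Transmission Model}

The BS sends $\m G\m s$, where $\m s\sim\mathcal{CN}(\m 0,\m I_K)$ and the precoder $\m G=[\m g_1\dots\m g_K]$ satisfies $\tr(\m G\m G^\h)=P$. UT $k$ receives $\m h_k^\h\m G\m s$ plus noise of variance $\sigma^2$. Its rate is $\log_2(1+\SINR_k)$, where
\[
\SINR_k=\frac{|\m h_k^\h\m g_k|^2}{\sum_{n\ne k}|\m h_k^\h\m g_n|^2+\sigma^2}.
\]

\begin{assumption}\label{a:1}
$M,K\to\infty$ with $M/K$ bounded away from $0$ and $\infty$, and $P/\sigma^2\in(0,\infty)$ is fixed.
\end{assumption}
\begin{assumption}
The channels $\m h_k\sim\mathcal{CN}(\m 0,\bPhi)$ are independent, $\|\bPhi\|_2$ is bounded, and $\av{\bPhi}$ is bounded away from zero.
\end{assumption}
\begin{assumption}
The power weights $\m P=\diag(p_1,\dots,p_K)$ are deterministic, positive and uniformly bounded, and $\av{\m P}=1$.
\end{assumption}

Our $p_k$ is the quantity $Kp_k/\tr(\m P)$ of \cite{MKBD}. The lower bound on $\av{\bPhi}$ is not stated there. It excludes a vanishing channel gain.

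\subsection{Model of Imperfect Channel Information}

\begin{assumption}\label{a:4}
The BS knows $\widehat{\m h}_k=\sqrt{1-\tau^2}\,\m h_k+\tau\m v_k$. Here $\tau\in[0,1)$ is fixed, and the $\m v_k\sim\mathcal{CN}(\m 0,\bPhi)$ are independent of each other and of the channels.
\end{assumption}

Assumptions \ref{a:1} to \ref{a:4} are in force throughout. Let $\m H$ and $\widehat{\m H}$ have columns $\m h_k$ and $\widehat{\m h}_k$, and put
\[
\m X=\frac{\widehat{\m H}}{\sqrt K},\qquad \m W=\m X^\h\m X,\qquad \kappa=\frac{\tau^2}{1-\tau^2},\qquad \alpha=\frac{\sigma^2}{P(1-\tau^2)}.
\]
Gaussian conditioning gives an independent copy $\m E$ of $\m X$ such that
\begin{equation}\label{eq:H}
\m H=\sqrt{K(1-\tau^2)}\,(\m X+\sqrt\kappa\,\m E).
\end{equation}
Fix a constant $L\ge4\|\bPhi\|_2(1+\sqrt{M/K})^2$. Then $\|\m X\|_2^2\le L$ and $\|\m E\|_2^2\le L$ w.o.p.

\section{Linear Precoding}

\subsection{Spectral and Equivariant Precoders}

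A function $g$, called a \emph{filter}, defines the precoder
\begin{equation}\label{eq:G}
\m G\propto\m X\,g(\m W)\,\m P^{1/2},
\end{equation}
scaled to power $P$. We write $\SINR_k(g)$ for its SINRs, and set them to zero if $\m Xg(\m W)=\m 0$. RZF has $g(x)=1/(x+\xi)$ with $\xi>0$. TPE of order $J$ has $g(x)=\sum_{\ell<J}w_\ell x^\ell\in\mathcal P_J$.

More generally, a measurable map $\widehat{\m H}\mapsto\m G(\widehat{\m H})$ is \emph{equivariant} if $\m G(\m O\widehat{\m H})=\m O\m G(\widehat{\m H})$ for all unitary $\m O$. Every precoder $\widehat{\m H}\,\m F(\widehat{\m H}^\h\widehat{\m H})$ is equivariant, whatever the matrix-valued function $\m F$. This includes user-specific polynomials and power control based on the Gram matrix. An equivariant precoder may be tuned to $\tau$, $P/\sigma^2$ and the eigenvalues of $\bPhi$, but it cannot exploit the eigenvectors of $\bPhi$.

\subsection{Review on TPE Precoding of Fixed Order}

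For $t>0$, let $\delta(t)$ be the positive solution of $\delta(t)=\av{\bPhi\m T(t)}$, where $e(t)=1+t\delta(t)$ and $\m T(t)=(\m I+t\bPhi/e(t))^{-1}$. Put
\[
\beta(t,u)=\frac{\av{\bPhi\m T(t)\bPhi\m T(u)}}{e(t)e(u)-tu\av{\bPhi\m T(t)\bPhi\m T(u)}}.
\]
Let $\widetilde{\m A},\widetilde{\m B},\widetilde{\m C}$ be the $J\times J$ matrices whose $(\ell,n)$ entries, $0\le\ell,n<J$, are the coefficients of $(-t)^\ell(-u)^n$ in
\begin{equation}\label{eq:gen}
\frac{(1-\tau^2)\delta(t)\delta(u)}{e(t)e(u)},\qquad
\Big(\tau^2+\frac{1-\tau^2}{e(t)e(u)}\Big)\beta(t,u),\qquad
\frac{\av{\bPhi\m T(t)\m T(u)}(1+tu\beta(t,u))}{e(t)e(u)}.
\end{equation}

\begin{theorem}[Adapted from \cite{MKBD}]\label{th:old}
Fix $J$, $k$ and a nonzero $g\in\mathcal P_J$ with coefficient vector $\m w$. Then $\SINR_k(g)-p_k\gamma(g)\to0$ a.s., where
\begin{equation}\label{eq:old}
\gamma(g)=\frac{\m w^\h\widetilde{\m A}\m w}{\m w^\h(\widetilde{\m B}+\frac{\sigma^2}{P}\widetilde{\m C})\m w}.
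\end{equation}
The maximum $\gamma_J$ of \eqref{eq:old} is the largest generalized eigenvalue of the two matrices, and a corresponding eigenvector attains it.
\end{theorem}

\section{Analysis and Optimization of TPE Precoding of Arbitrary Order}

\subsection{Spectral Form of the Deterministic Equivalent}

We first write \eqref{eq:old} in a form that does not involve $J$. Let $\varphi_j$ be the nonzero eigenvalues of $\bPhi$, with multiplicity, and define
\[
\nu=\frac1K\sum_j\varphi_j^2\delta_{\varphi_j},\qquad
\Psi(\zeta)=\zeta+\frac1K\sum_j\frac{\zeta\varphi_j}{\zeta-\varphi_j}=\zeta+\av{\bPhi}+\int\frac{d\nu(s)}{\zeta-s}.
\]
For $z\in\C^+$, the Mar\v cenko--Pastur equation $\Psi(\zeta)=z$ has exactly one solution $\zeta(z)\in\C^+$. Moreover, $-1/\zeta(z)=\int d\mu(x)/(x-z)$ for a probability measure $\mu$ on $[0,\infty)$ \cite{SB,SC}. The function $\zeta$ extends continuously to the real line (Lemma~\ref{lem:zeta}). Put
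\[
\mathcal S=\{x\in\mathbb R:\Im\zeta(x)>0\},\qquad \omega(x)=\frac{|\zeta(x)|^2}{x}\quad(x\in\mathcal S).
\]
This is the function of \cite{LP}. By Lemma~\ref{lem:zeta}, $\mathcal S\subset(0,L)$ and $\omega$ is nondecreasing. Extend it to $[0,L]$ by $\omega(x)=\sup\{\omega(y):y\in\mathcal S,\ y\le x\}$, with $\sup\emptyset=0$. Define
\begin{equation}\label{eq:star}
g_\star(x)=\frac1{x+\alpha+\kappa\omega(x)},\qquad
d\varrho=x\big(x+\alpha+\kappa\omega(x)\big)\,d\mu,\qquad
\frac1{1+\gamma_\infty}=1-\int xg_\star\,d\mu .
\end{equation}
Note that $\gamma_\infty\le L/\alpha$. The norm of $L^2(\varrho)$ is denoted by $\|\cdot\|_\varrho$.

\begin{lemma}\label{lem:form}
For every nonzero polynomial $g$,
\begin{equation}\label{eq:gamma}
\gamma(g)=\frac{|\int xg\,d\mu|^2}{\|g\|_\varrho^2-|\int xg\,d\mu|^2}.
\end{equation}
Take \eqref{eq:gamma} as the definition of $\gamma(g)$ for other nonzero $g\in L^2(\varrho)$. Then
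\begin{equation}\label{eq:dist}
\frac1{1+\gamma(g)}-\frac1{1+\gamma_\infty}=\min_{t\in\C}\|tg-g_\star\|_\varrho^2 .
\end{equation}
In particular, the orthogonal projection of $g_\star$ onto $\mathcal P_J$ attains $\gamma_J$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:form}.
\end{IEEEproof}

\subsection{Deterministic Equivalents for Growing Order}

\begin{theorem}\label{th:log}
There are $c_0,c>0$ such that, with $J_0=\lfloor c_0\log K\rfloor$, w.o.p.
\[
\sup_{0\ne g\in\mathcal P_{J_0}}\ \max_k\Big|\frac{\SINR_k(g)}{p_k}-\gamma(g)\Big|\le K^{-c}.
\]
The logarithmic scale cannot be enlarged in general. There are systems satisfying the assumptions, and deterministic polynomials $g^{(K)}$ of degree $\lceil\log K\rceil$, such that $\SINR_1(g^{(K)})-y_K$ does not tend to zero in probability for any deterministic sequence $y_K$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:log}.
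\end{IEEEproof}

\subsection{Optimization of the Polynomial Coefficients}

By Theorem~\ref{th:log}, large orders cannot be handled by approximating the objective function. We instead give one good polynomial and bound all competitors directly. Let $\sum_{j\ge0}a_jT_j(2x/L-1)$ be the Chebyshev series of $g_\star$ on $[0,L]$. Its Fej\'er means are
\[
f_n(x)=\sum_{j<n}\Big(1-\frac jn\Big)a_jT_j(2x/L-1).
\]
For $J\le J_0$, let $g_J$ be the optimal polynomial of Theorem~\ref{th:old}. For $J>J_0$, let $g_J=f_n$ with $n=\min(J,\lfloor K^{c_1}\rfloor)$. In both cases $g_J\in\mathcal P_J$ depends only on the statistics.

\begin{theorem}\label{th:main}
There are $C,c,c_1>0$ such that
\begin{equation}\label{eq:tail}
0\le\gamma_\infty-\gamma_J\le C/J\qquad\text{for all }J\ge1,
\end{equation}
and such that the following holds w.o.p., simultaneously for all $J\ge1$, with $\epsilon_J=K^{-c}+CJ^{-1}\mathbf 1_{\{J>J_0\}}$.
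\begin{enumerate}
\item For every UT $k$, we have $|\SINR_k(g_J)/p_k-\gamma_J|\le\epsilon_J$.
\item Every $g\in\mathcal P_J$, even one chosen with knowledge of $\m H$ and $\widehat{\m H}$, satisfies
\[
\min_k\frac{\SINR_k(g)}{p_k}\le\gamma_J+\epsilon_J,\qquad
\frac1K\sum_k\log_2\big(1+\SINR_k(g)\big)\le\frac1K\sum_k\log_2(1+p_k\gamma_J)+\epsilon_J .
\]
\item Every filter $g$, polynomial or not, satisfies these two bounds with $\gamma_\infty$ and $K^{-c}$ in place of $\gamma_J$ and $\epsilon_J$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

Since $\sup_J\epsilon_J=O(1/\log K)$, the optimal weighted minimum SINR and the optimal average rate have deterministic equivalents uniformly in $J$. Adapting the coefficients to the channel realization gives no asymptotic gain in either criterion, at any order.

\begin{remark}
For $J>J_0$, the value $\gamma_J$ of \cite{MKBD} is attained, up to $\epsilon_J$, by the Fej\'er polynomial. We do not claim that the eigenvector of Theorem~\ref{th:old} attains it in that range.
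\end{remark}

The bound on the minimum SINR extends beyond the form \eqref{eq:G}.

\begin{theorem}\label{th:equi}
For every sequence of equivariant precoders of power $P$ and every $\epsilon>0$,
\[
\Pr\big(\min\nolimits_k\SINR_k>\gamma_\infty+\epsilon\big)\to0 .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:equi}.
\end{IEEEproof}

Hence TPE with $p_k=1$ and order $O(1/\epsilon)$ comes asymptotically within $\epsilon$ of the best minimum SINR in the whole equivariant class. This order depends on $\bPhi$ only through the bounds in Section~\ref{sec:model}.

\section{Comparison with RZF and Choice of the Order}

The quantities $\gamma(g)$, $\gamma_J$ and $\gamma_\infty$ depend on $(\bPhi,K)$ only through the \emph{spectrum} $\frac1K\sum_j\delta_{\varphi_j}$. The statements of this section therefore persist when $K$ and all multiplicities grow in proportion. The deterministic equivalent of optimally regularized RZF \cite{Wagner} is
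\[
\gamma_{\rm RZF}=\sup_{\xi>0}\gamma\big(1/(x+\xi)\big).
\]

\begin{theorem}\label{th:rzf}
We have $\gamma_{\rm RZF}=\gamma_\infty$ if and only if $\tau=0$ or all nonzero eigenvalues of $\bPhi$ are equal. In every other case, $\gamma_J>\gamma_{\rm RZF}$ for all sufficiently large $J$. Moreover, for each $B>0$ there are a spectrum, a $\tau$ and a $P/\sigma^2$ for which $\gamma_{\rm RZF}\le5$ and $\gamma_2\ge B$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:rzf}.
\end{IEEEproof}

The examples with a large gain have strong correlation, poor CSI, a high signal-to-noise ratio and large $M/K$. They do not conflict with the simulations in \cite{MKBD}, which use weak correlation.

We say that the spectrum has a \emph{cusp} if $\Psi'(\zeta_0)=\Psi''(\zeta_0)=0$ for some real $\zeta_0$. The density of $\mu$ then vanishes like a cube root at an interior point of its support; see \cite{HHN}.

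\begin{theorem}\label{th:rate}
Fix a spectrum, $\tau\in(0,1)$ and $P/\sigma^2$. There are $c,C>0$, depending on these data, such that for all $J\ge1$:
\begin{enumerate}
\item if there is no cusp, then $\gamma_\infty-\gamma_J\le Ce^{-cJ}$;
\item if there is a cusp, then $cJ^{-2}\le\gamma_\infty-\gamma_J\le CJ^{-2}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:rate}.
\end{IEEEproof}

\begin{remark}
Let $\bPhi$ have eigenvalue $1$ with multiplicity $2K$ and eigenvalue $5$ with multiplicity $2K/25$. Then $\Psi'(\zeta)=1-2(\zeta-1)^{-2}-2(\zeta-5)^{-2}$ has a double zero at $3$. So the uniform bound \eqref{eq:tail} cannot be improved beyond $C/J^2$. We do not determine its best exponent, which lies in $[1,2]$.
\end{remark}

\section{Conclusion}

For Rayleigh fading with a common covariance and a fixed signal-to-noise ratio, the optimal value found in \cite{MKBD} governs TPE precoding at all orders simultaneously. Increasing the order leads to the filter $g_\star$. This filter is asymptotically max-min optimal among equivariant linear precoders, and it reduces to RZF only for perfect CSI or a flat nonzero spectrum. User-specific covariances and precoders that use the eigenvectors of $\bPhi$ are not covered.

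\appendices

\section{Useful Lemmas}

The derivative bound in the first lemma follows Biane's argument for free convolution with a semicircle \cite{Biane}.

\begin{lemma}\label{lem:zeta}
Write $v=\Im\zeta$.
\begin{enumerate}
\item For $0<\eta=\Im z\le1$, we have $|\zeta-z|\le C$, $v\ge\eta$, $\Re\zeta'>0$ and $|\zeta'|\le C\min(\eta^{-2/3},v^{-2})$. Thus $\zeta$ is $\frac13$-H\"older with constant $C$ on $0\le\Im z\le1$.
\item $\mathcal S\subset(0,\av{\bPhi}+\|\bPhi\|_2+2\av{\bPhi^2}^{1/2}]\subset(0,L)$. Off the origin, $\mu$ has density $v/(\pi|\zeta|^2)$. The measure $x\,d\mu$ has mass $\av{\bPhi}$ and density at most $C$, and
\begin{equation}\label{eq:st}
\int\frac{x\omega(x)\,d\mu(x)}{x-z}=\av{\bPhi}+\zeta(z)-z .
\end{equation}
\item On $\mathcal S$, the function $\omega$ is nondecreasing and lies between $\min_j\varphi_j$ and $\max_j\varphi_j$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
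1) Let $F=\int|\zeta-s|^{-2}d\nu$. The imaginary part of $\Psi(\zeta)=z$ reads $\eta=v(1-F)$. So $F<1$ and $v\ge\eta$, and Cauchy--Schwarz gives $|\av{\bPhi}+\zeta-z|\le\av{\bPhi^2}^{1/2}$. Also
\begin{equation}\label{eq:repsi}
\Re\Psi'(\zeta)=1-F+2v^2\int\frac{d\nu(s)}{|\zeta-s|^4}\ge\frac\eta v+\frac{2v^2F^2}{\av{\bPhi^2}} .
\end{equation}
This is at least $\frac12$ if $F\le\frac12$, and at least $\eta/v+cv^2$ otherwise. Now use $\zeta'=1/\Psi'(\zeta)$. Integrating the bound $C\eta^{-2/3}$ along vertical and horizontal segments gives the H\"older estimate.

2) For $x\in\mathcal S$ we have $\Psi(\zeta(x))=x$ and $F=1$. So $d\nu_x=|\zeta(x)-s|^{-2}d\nu$ is a probability measure. The imaginary part of $x/\zeta=1+\av{\bPhi(\zeta-\bPhi)^{-1}}$ gives
\begin{equation}\label{eq:harm}
\frac{x}{|\zeta(x)|^2}=\int\frac{d\nu_x(s)}s>0 .
\end{equation}
Since $F=1$, the point $\zeta(x)$ is within $\av{\bPhi^2}^{1/2}$ of some $\varphi_j$. With part 1), this locates $\mathcal S$. As $\Psi(0)=0$, we have $\zeta(x)\ne0$ for $x\ne0$, and Stieltjes inversion gives the density of $\mu$. The density of $x\,d\mu$ is at most $|x/\zeta|/\pi\le(1+\sqrt{M/K})/\pi$ on $\mathcal S$, by Cauchy--Schwarz. Its mass follows from $\zeta=z-\av{\bPhi}+O(1/z)$. The right side of \eqref{eq:st} maps $\C^+$ to $\C^+$, is $O(1/z)$, and is continuous up to the real line. It is therefore the Stieltjes transform of $v\,dx/\pi=x\omega\,d\mu$.

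3) The bounds follow from \eqref{eq:harm}. Let $x<y$ in $\mathcal S$. Then $\Re\zeta(x)\le\Re\zeta(y)$, so $|\zeta(x)-s|^2-|\zeta(y)-s|^2$ is nondecreasing in $s$. Hence $\nu_y-\nu_x$, which has mass zero, is nonpositive to the left of some $s_0>0$ and nonnegative to its right. It follows that $\int(1/s-1/s_0)\,d(\nu_y-\nu_x)\le0$, that is, $\omega(x)\le\omega(y)$.
\end{IEEEproof}

The laws of $\m X$ and $\m E$ are invariant under right multiplication by unitary matrices. We may therefore write
\[
\m X=\m U\bLam^{1/2}\m V^\h,\qquad \m E=\m E_0\m V_1^\h ,
\]
where $(\m U,\bLam)$, $\m E_0$, $\m V$, $\m V_1$ are independent, $\m E_0$ is a copy of $\m E$, and $\m V,\m V_1$ are Haar unitary of size $K$. Here $\bLam=\diag(\lambda_1\ge\dots\ge\lambda_K)$. The columns $\m u_i$ of $\m U$ are orthonormal for $\lambda_i>0$ and zero otherwise. Put
\[
\omega_i=\m u_i^\h\bPhi\m u_i,\qquad
b_i^\star=\frac{\sqrt{\lambda_i}}{\lambda_i+\alpha+\kappa\omega_i},\qquad
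\hat\varepsilon=1-\frac1K\sum_i\sqrt{\lambda_i}\,b_i^\star .
\]

Estimate \eqref{eq:lin} below is a quantitative form of \cite{LP}, proved with the Gaussian tools of \cite{Hachem}. Estimates for individual $\omega_i$ are given in \cite{LinPan} under regularity conditions that exclude cusps; see also \cite{DLY}. We need only an averaged bound and prove it directly. The idea of bounding overlaps by a trace with two resolvents comes from \cite{CES}.

\begin{lemma}\label{lem:emp}
Let $\|f\|_*$ be the supremum norm plus the $\frac13$-H\"older seminorm of $f$ on $[0,L]$. W.o.p., for all $f$,
\begin{equation}\label{eq:lin}
\Big|\frac1K\sum_if(\lambda_i)-\int f\,d\mu\Big|+\Big|\frac1K\sum_i\lambda_i\omega_if(\lambda_i)-\int x\omega f\,d\mu\Big|\le K^{-c}\|f\|_*,
\end{equation}
and $|\hat\varepsilon-1/(1+\gamma_\infty)|\le K^{-c}$.
\end{lemma}
\begin{IEEEproof}
Let $\m Q=(\m X\m X^\h-z)^{-1}$, $\m R=(\m W-z)^{-1}$ and $\m Y=\m X^\h\bPhi\m X$. Then $\m X\m R\m X^\h=\m I+z\m Q$ and $[\m V^\h\m Y\m V]_{ii}=\lambda_i\omega_i$. Take $\eta=K^{-c'}$ and consider $|\Re z|\le L+2$, $\eta/2\le|\Im z|\le\frac12$, with $\zeta(\bar z)=\overline{\zeta(z)}$. Write $\approx$ for equality up to $O(\eta^{-d}K^{-3/4})$, w.o.p.\ and uniformly in $z$, where $d$ is an absolute constant. We take $c'$ so small that these errors are $O(K^{-1/2})$.

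We have $\|\m Q\|_2+\|\m Q\m X\|_2\le C/\eta$. So each normalized trace below is a Lipschitz function of the underlying standard Gaussian entries, with constant $C\eta^{-d}/K$. By Gaussian concentration and a grid in $z$, it is $\approx$ its mean. Likewise, the mean of a product of two traces is $\approx$ the product of their means.

\emph{Step 1: one resolvent.} Let $\m x_k$ be a column of $\m X$, and let $\m A$ be a deterministic function of $\bPhi$. Gaussian integration by parts gives $\E\,\m x_k^\h\m Q\m A\m x_k=\E[(1-\m x_k^\h\m Q\m x_k)\av{\bPhi\m Q\m A}]$. Averaging over $k$ yields
\[
\av{\m A}+z\E\av{\m A\m Q}=-z\,\E\big[\av{\m R}\av{\m A\bPhi\m Q}\big].
\]
Let $\Im z>0$, $\tilde m=\E\av{\m R}$ and $\tilde\zeta=-1/\tilde m\in\C^+$. Then $\Im\tilde m\ge c\eta$ and $\Im(z\tilde m)\ge0$. So $|\tilde\zeta|$ and $\|(\m I+\tilde m\bPhi)^{-1}\|_2$ are at most $C/\eta$. Choose $\m A=(\m I+\tilde m\bPhi)^{-1}$ and use $M/K+z\av{\m Q}=1+z\av{\m R}$. This gives $\Psi(\tilde\zeta)\approx z$. In particular $\Psi(\tilde\zeta)\in\C^+$, so uniqueness and Lemma~\ref{lem:zeta} give $\tilde\zeta=\zeta(\Psi(\tilde\zeta))\approx\zeta(z)$. Choosing $\m A=\bPhi(\m I+\tilde m\bPhi)^{-1}$ as well, we obtain
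\begin{equation}\label{eq:one}
\av{\m R}\approx-1/\zeta,\qquad z\av{\bPhi\m Q}\approx\zeta-z,\qquad \av{\m Y\m R}\approx\av{\bPhi}+\zeta-z .
\end{equation}
Extend $f$ to a function supported in $[-1,L+1]$ with comparable norm. Convolution with the Poisson kernel at height $\eta$ changes it by at most $C\eta^{1/3}\|f\|_*$. The integral of the smoothed function against a measure equals the integral of $f/\pi$ against the imaginary part of its Stieltjes transform at height $\eta$. Thus \eqref{eq:one} and \eqref{eq:st} prove \eqref{eq:lin}.

\emph{Step 2: two resolvents.} Let $z_1=z=x+i\eta$ with $x\in[-1,L+1]$, and let $z_2\in\{z,\bar z\}$. Subscripts indicate the argument. Put $\Delta=(\zeta_1-\zeta_2)/(z_1-z_2)$, read as $\zeta'(z)$ if $z_2=z$. The resolvent identity, or Cauchy's estimate if $z_2=z$, turns \eqref{eq:one} into
\[
\av{\m R_1\m R_2}\approx\Delta/(\zeta_1\zeta_2),\qquad\av{\m Y\m R_1\m R_2}\approx\Delta-1 .
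\]
Integration by parts in $\m x_k^\h\m Q_1\bPhi\m Q_2\m x_k$, averaged over $k$, gives
\[
\E\big[\av{\m Y\m R_1\m R_2}(1+\av{\bPhi\m Q_2})\big]=-z_1\E\big[\av{\m R_1}\av{\bPhi\m Q_1\bPhi\m Q_2}\big].
\]
Hence $z_1z_2\av{\bPhi\m Q_1\bPhi\m Q_2}\approx\zeta_1\zeta_2(\Delta-1)$. Also $\av{\m Y\m R_1\m Y\m R_2}=\av{\bPhi(\m I+z_1\m Q_1)\bPhi(\m I+z_2\m Q_2)}$. With $q=|\zeta(z)|^2$, it follows that
\[
\av{(\m Y-q)\m R_1(\m Y-q)\m R_2}\approx\Delta\frac{(\zeta_1\zeta_2-q)^2}{\zeta_1\zeta_2}-\zeta_1\zeta_2+\Big[2q+\av{\bPhi^2}+z_1\av{\bPhi^2\m Q_1}+z_2\av{\bPhi^2\m Q_2}\Big].
\]
Subtract the case $z_2=z$ from the case $z_2=\bar z$ and take half the real part. The bracket cancels, and
\[
\av{(\m Y-q)\Im\m R\,(\m Y-q)\Im\m R}\approx v^2\big(2\Re\zeta'(z)-1\big)\le C
\]
by Lemma~\ref{lem:zeta}. In the basis $\m V$, the left side is a double sum of nonnegative terms. Keeping only the diagonal terms with $|\lambda_i-x|\le\eta$ gives
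\[
\frac1K\sum_{i:\,|\lambda_i-x|\le\eta}\big(\lambda_i\omega_i-|\zeta(x+i\eta)|^2\big)^2\le C\eta^2 .
\]
Integrate over $x$, divide by $2\eta$, and use the H\"older continuity of $\zeta$:
\begin{equation}\label{eq:ms}
\frac1K\sum_i\big(\lambda_i\omega_i-|\zeta(\lambda_i)|^2\big)^2\le C\eta^{2/3}.
\end{equation}

\emph{Step 3.} Let $\phi(x,y)=x^2/(x^2+\alpha x+\kappa y)$ for $x>0$, $y\ge0$, and $\phi(0,y)=0$. Its partial derivatives are bounded by $2/\alpha$ and $\kappa/\alpha^2$. We have $1-\hat\varepsilon=\frac1K\sum_i\phi(\lambda_i,\lambda_i\omega_i)$. By \eqref{eq:ms}, and by \eqref{eq:lin} for $f(x)=\phi(x,|\zeta(x)|^2)$, this equals $\int xg_\star\,d\mu+O(K^{-c})$.
\end{IEEEproof}

Next, put $\m A=(\m X+\sqrt\kappa\m E)^\h\m U=\m V\bLam^{1/2}+\sqrt\kappa\,\m V_1\m E_0^\h\m U$. For $\m a,\m b\in\C^K$, define $\m F(\m a)=\m A\m D_{\m a}\m V^\h$ and
\begin{align*}
s_k(\m a)&=\m F(\m a)_{kk},&
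D_k(\m a,\m b)&=\sum_{n\ne k}p_n\m F(\m a)_{kn}\overline{\m F(\m b)_{kn}}+\alpha\av{\m P\m V\m D_{\m b}^\h\m D_{\m a}\m V^\h},\\
s(\m a)&=\frac1K\sum_i\sqrt{\lambda_i}\,a_i,&
D(\m a,\m b)&=\frac1K\sum_i(\lambda_i+\alpha+\kappa\omega_i)a_i\bar b_i-s(\m a)\overline{s(\m b)} .
\end{align*}
Each $D_k$ is a positive semidefinite Hermitian form. By \eqref{eq:H} and the power constraint,
\begin{equation}\label{eq:exact}
\frac{\SINR_k(g)}{p_k}=\frac{|s_k(\m a)|^2}{D_k(\m a,\m a)},\qquad a_i=\sqrt{\lambda_i}\,g(\lambda_i).
\end{equation}
We use the following inequality \cite[Corollary 17]{MM}. If a real function $f$ of independent Haar unitary matrices of size $K$ is $l$-Lipschitz for the joint Frobenius norm, then
\begin{equation}\label{eq:haar}
\Pr(|f-\E f|>t)\le2e^{-cKt^2/l^2}
\end{equation}
with an absolute constant $c$.

\begin{lemma}\label{lem:haar}
Let $\m b$ be a function of $(\m U,\bLam)$ with $\|\m b\|_\infty\le1$.
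\begin{enumerate}
\item If $\m a$ is another such vector, then w.o.p.\ $|s_k(\m a)-s(\m a)|+|D_k(\m a,\m b)-D(\m a,\m b)|\le K^{-1/3}$ for all $k$. The probability bound is uniform in $\m a$ and $\m b$.
\item W.o.p., all $\m a\in\C^K$ with $\|\m a\|^2=K$ simultaneously satisfy $\min_kD_k(\m a,\m a)\ge\alpha/2$ and
\[
\frac1K\sum_k\big(|s_k(\m a)-s(\m a)|+|D_k(\m a,\m b)-D(\m a,\m b)|\big)\le CK^{-1/5}.
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Given $\m U$, the variable $\hat\omega_i=\|\m E_0^\h\m u_i\|^2$ is $\omega_i$ times an average of $K$ independent unit exponentials. Condition on $(\m U,\bLam,\m E_0)$. We may assume $\lambda_1\le L$, $\|\m E_0\|_2^2\le L$ and $\max_i|\hat\omega_i-\omega_i|\le K^{-2/5}$, since this holds w.o.p. Then $\|\m A\|_2\le C$.

Let $\|\m a\|_\infty\le1$. The matrices $\m F(\m a)$ and $\m F(\m b)$ have bounded spectral norm and are $C$-Lipschitz in $(\m V,\m V_1)$. For $\m y\in\C^K$, we have $\sum_ky_ks_k(\m a)=\tr(\m D_{\m y}\m F(\m a))$ and
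\[
\sum_ky_kD_k(\m a,\m b)=\tr\big(\m D_{\m y}\m F(\m a)\m P\m F(\m b)^\h\big)-\sum_ky_kp_ks_k(\m a)\overline{s_k(\m b)}+\alpha\av{\m P\m V\m D_{\m b}^\h\m D_{\m a}\m V^\h}\sum_ky_k .
\]
By Cauchy--Schwarz, both sums are $C\|\m y\|$-Lipschitz.

We now compute the means. Clearly $\E s_k(\m a)=s(\m a)$ and $\E|A_{ki}|^2=(\lambda_i+\kappa\hat\omega_i)/K$. Row $k$ of $\m A$ is determined by $\m V_1$ and row $k$ of $\m V$. Given these, $\bar V_{ni}V_{nj}$ has mean $(\delta_{ij}-\bar V_{ki}V_{kj})/(K-1)$ for $n\ne k$. Therefore
\[
\E D_k(\m a,\m b)=\frac{K-p_k}{K-1}\Big(\frac1K\sum_i(\lambda_i+\kappa\hat\omega_i)a_i\bar b_i-\E\,s_k(\m a)\overline{s_k(\m b)}\Big)+\frac\alpha K\sum_ia_i\bar b_i .
\]
By \eqref{eq:haar}, $s_k$ has variance $O(1/K)$. So $\E D_k(\m a,\m b)=D(\m a,\m b)+O(K^{-2/5})$. Part 1) follows from \eqref{eq:haar} with $\m y=\m e_k$.

For part 2), \eqref{eq:haar} gives $[\m V^\h\m P\m V]_{ii}\ge\frac12$ for all $i$ w.o.p. This proves the lower bound on $D_k$. Let $\mathcal N(\m a)$ be the left side of the second claim; it is a seminorm in $\m a$. Consider the bilinear form
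\[
(\m y,\m a)\mapsto\frac1K\sum_ky_k\big(D_k(\m a,\m b)-\E D_k(\m a,\m b)\big)
\]
on $\|\m y\|_\infty,\|\m a\|_\infty\le1$. Its supremum in modulus is at most twice its maximum over a $\frac14$-net in the supremum norm, which has $e^{CK}$ points. At each point it is $CK^{-1/2}$-Lipschitz, so it exceeds $K^{-2/5}$ with probability at most $4e^{-cK^{6/5}}$. The same holds for $s_k$. Taking for $y_k$ the appropriate phases, we get w.o.p.
\[
\mathcal N(\m a)\le CK^{-2/5}\|\m a\|_\infty\qquad\text{for all }\m a .
\]
On the other hand, $\m F(\m e_i)$ and $\m F(\m e_i)\m P\m F(\m b)^\h$ have rank at most one and bounded norm. Their diagonals thus have bounded $\ell^1$ norm. This gives $\mathcal N(\m e_i)\le C/K$, and so $\mathcal N(\m a)\le C\|\m a\|_1/K$. If $\|\m a\|^2=K$, the entries of $\m a$ of modulus above $K^{1/5}$ have $\ell^1$ norm at most $K^{4/5}$. Apply the second bound to these entries and the first bound to the rest.
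\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:form}}\label{app:form}

Put $z_1=-1/t$ and $z_2=-1/u$, with $t\ne u$. Let $\zeta_j=\zeta(z_j)<0$, $\Delta=(\zeta_1-\zeta_2)/(z_1-z_2)$ and $r_t(x)=1/(1+tx)$. The equation $\Psi(\zeta_1)=z_1$ shows that
\[
\delta(t)=z_1-\zeta_1,\qquad e(t)=\zeta_1/z_1,\qquad \m T(t)=\zeta_1(\zeta_1-\bPhi)^{-1}.
\]
Divided differences of $\Psi(\zeta)$ and of $\Psi(\zeta)/\zeta$ give
\[
\av{\bPhi\m T(t)\bPhi\m T(u)}=\zeta_1\zeta_2\Big(1-\frac1\Delta\Big),\qquad
\av{\bPhi\m T(t)\m T(u)}=\zeta_1\zeta_2\,\frac{z_2/\zeta_2-z_1/\zeta_1}{\zeta_1-\zeta_2}.
\]
The Stieltjes transforms of $\mu$, $x\,d\mu$ and $x\omega\,d\mu$ are $-1/\zeta$, $1-z/\zeta$ and \eqref{eq:st}. Hence
\begin{gather*}
\frac{\delta(t)}{e(t)}=\int xr_t\,d\mu,\qquad
\beta=z_1z_2(\Delta-1)=\int x\omega\,r_tr_u\,d\mu,\\
\frac{\beta}{e(t)e(u)}=z_1^2z_2^2\,\frac{\Delta-1}{\zeta_1\zeta_2}=\int x^2r_tr_u\,d\mu-\int xr_t\,d\mu\int xr_u\,d\mu .
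\end{gather*}
Since $1+tu\beta=\Delta$, the third function in \eqref{eq:gen} equals $\int xr_tr_u\,d\mu$. Comparing coefficients and dividing by $1-\tau^2$ turns \eqref{eq:old} into \eqref{eq:gamma}.

Finally, $\int xg\,d\mu=\int gg_\star\,d\varrho$. So $1/(1+\gamma(g))=1-|\int gg_\star\,d\varrho|^2/\|g\|_\varrho^2$ and $1/(1+\gamma_\infty)=1-\|g_\star\|_\varrho^2$. Their difference is \eqref{eq:dist}.

\section{Proof of Theorem~\ref{th:log}}\label{app:log}

Normalize $g\in\mathcal P_J$ by $\int x|g|^2d\mu=1$. In \eqref{eq:gamma}, the numerator is then at most $\av{\bPhi}$ and the denominator is at least $\alpha$. The set $\{x\in[0,L]:|g(x)|^2\le2/\av{\bPhi}\}$ carries at least half the mass of $x\,d\mu$. By Lemma~\ref{lem:zeta}, its length is at least $c$. It thus contains $J$ points with mutual distances at least $c/J$. Lagrange interpolation at these points gives
\[
\sum_\ell|w_\ell|\le C\sum_{j<J}\frac{(1+L)^{J-1}}{(c/J)^{J-1}\,j!\,(J-1-j)!}\le C^J .
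\]
Apply Lemma~\ref{lem:haar}, part 1), after rescaling, to the $J^2$ pairs of vectors $(\lambda_i^{\ell+1/2})_i$ with $\ell<J$. Apply \eqref{eq:lin} to the monomials of degree at most $2J$. By linearity, the numerator and denominator of \eqref{eq:exact} differ from those of \eqref{eq:gamma} by at most $C^JK^{-c}$, for all such $g$ and all $k$. A small $c_0$ gives the first claim.

For the second claim, let $M=K$, $\tau=0$, $p_k=1$ and $\bPhi=\diag(20,1,\dots,1)$. With probability tending to one, $19\le\lambda_1\le100$, and $\lambda_2\le5$ by rank-one interlacing. Let $x_K$ be the median of $\lambda_1$. Gaussian concentration gives $\lambda_1-x_K=O_P(K^{-1/2})$. Take
\[
g^{(K)}(x)=1+\sqrt K\,(x/x_K)^{\lceil\log K\rceil}.
\]
Then $g^{(K)}(\lambda_1)=\sqrt K(1+o_P(1))$. Since $\log(19/5)>\frac12$, we also have $g^{(K)}(\lambda_i)=1+o_P(1)$ uniformly in $i\ge2$. The first two moments of the eigenvalues tend to $1$ and $2$. Substitution in \eqref{eq:exact} gives
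\[
1/\SINR_1(g^{(K)})=1+\alpha(1+x_K)+x_K^2\,K|V_{11}|^2+o_P(1).
\]
The variable $K|V_{11}|^2$ converges in law to a unit exponential, which proves the claim.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\subsection{Proof of \eqref{eq:tail} and Achievability}

The function $g_\star$ is monotone with values in $[c,1/\alpha]$. Hence $|a_j|\le C/j$ for $j\ge1$. Substitute $x=L(1+\cos\theta)/2$. Lemma~\ref{lem:zeta} gives $d\varrho\le C\,dx\le C\,d\theta$, so by Parseval's identity
\[
\|f_n-g_\star\|_\varrho^2\le C\sum_{j\ge1}\frac{\min(1,j/n)^2}{j^2}\le\frac Cn .
\]
By \eqref{eq:dist} and $\gamma_\infty\le L/\alpha$, we obtain
\begin{equation}\label{eq:chain}
\gamma_\infty-C/n\le\gamma(f_n)\le\gamma_J\le\gamma_\infty\qquad(n\le J).
\end{equation}
This proves \eqref{eq:tail}.

For $J\le J_0$, parts 1) and 2) follow from Theorem~\ref{th:log}. Let $J>J_0$. The Fej\'er kernel is nonnegative, so $c\le f_n\le1/\alpha$ on $[0,L]$. Markov's inequality for polynomials gives $|f_n'|\le Cn^2$ there. Use \eqref{eq:exact}, part 1) of Lemma~\ref{lem:haar}, and \eqref{eq:lin}. W.o.p., for all $n\le K^{c_1}$ and all $k$,
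\[
|\SINR_k(f_n)/p_k-\gamma(f_n)|\le Cn^2K^{-c}.
\]
Choose $c_1=c/3$ with this $c$. Then \eqref{eq:chain} gives part 1).

\subsection{Converse}

It remains to prove part 3), since part 2) for $J>J_0$ follows from it and \eqref{eq:tail}. Let $g$ be any filter. We may assume that the vector $\m a$ in \eqref{eq:exact} is nonzero, and scale it to $\|\m a\|^2=K$. The vector $\m b^\star$ is bounded, and $\hat\varepsilon\ge\alpha/(L+\alpha)$ w.o.p. By definition,
\[
D(\m a,\m b^\star)=\hat\varepsilon\,s(\m a),\qquad D(\m b^\star,\m b^\star)=\hat\varepsilon(1-\hat\varepsilon).
\]
Put $r_k=|s_k(\m a)-s(\m a)|+|D_k(\m a,\m b^\star)-D(\m a,\m b^\star)|$. Cauchy--Schwarz for the form $D_k$ gives
\[
|s_k(\m a)|\le\frac{|D_k(\m a,\m b^\star)|}{\hat\varepsilon}+Cr_k\le\frac{\sqrt{D_k(\m a,\m a)\,D_k(\m b^\star,\m b^\star)}}{\hat\varepsilon}+Cr_k .
\]
By Lemmas~\ref{lem:emp} and \ref{lem:haar}, $D_k(\m b^\star,\m b^\star)/\hat\varepsilon^2=\gamma_\infty+O(K^{-c})$ for all $k$, and $D_k(\m a,\m a)\ge\alpha/2$. Therefore, w.o.p.\ and simultaneously for all filters,
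\[
\sqrt{\SINR_k(g)/p_k}\le\sqrt{\gamma_\infty}+CK^{-c}+Cr_k,\qquad \frac1K\sum_kr_k\le CK^{-1/5}.
\]
The UT with the smallest $r_k$ gives the bound on the minimum. The function $y\mapsto\log_2(1+p_ky^2)$ is increasing and $C$-Lipschitz on $[0,\infty)$, which gives the bound on the average rate.

\section{Proof of Theorem~\ref{th:equi}}\label{app:equi}

Rescale $\m G$ so that $\|\m G\|^2=K$, and put $\m F=(\m X+\sqrt\kappa\m E)^\h\m G$. By \eqref{eq:H}, we have $\SINR_k/(1+\SINR_k)=|F_{kk}|^2/(\sum_n|F_{kn}|^2+\alpha)$. Hence
\begin{equation}\label{eq:ratio}
\min_k\frac{\SINR_k}{1+\SINR_k}\le\frac{\sum_k|F_{kk}|^2}{\|\m F\|^2+\alpha K}.
\end{equation}
Let $\m Z=\m X\m X^\h+\kappa\bPhi+\alpha\m I$. Given $\m X$, the rows of $\m F$ are independent Gaussian vectors whose covariances have bounded trace. If $\lambda_1\le L$, the squared norms of their means sum to $O(K)$, so $\|\m F\|^2$ has conditional variance $O(K)$. Also, $\sum_k|F_{kk}-\m x_k^\h\m g_k|^2$ has mean at most $\kappa\|\bPhi\|_2$. Thus
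\begin{equation}\label{eq:red}
\|\m F\|^2+\alpha K=\tr(\m G^\h\m Z\m G)+O_P(\sqrt K),\qquad
\Big(\sum_k|F_{kk}|^2\Big)^{1/2}\le\Big(\sum_k|\m x_k^\h\m g_k|^2\Big)^{1/2}+O_P(1).
\end{equation}

Write $\m X=\m U\bTh\bLam^{1/2}\m V^\h$, where $\bTh$ is an independent diagonal matrix of independent uniform phases $\theta_i$. This does not change the law of $\m X$. The reflection in the range of $\m X$ fixes $\m X$, so by equivariance it fixes $\m G$. Hence $\m G=\m U\bTh\m N$ with $\m N=(\m U\bTh)^\h\m G$. For given $(\bLam,\m V)$, any two frames $\m U\bTh$ are related by a unitary matrix. By equivariance again, $\m N$ depends only on $(\bLam,\m V)$.

Let $\m t_k=\m U\bTh\m D_{\m b^\star}\m V^\h\m e_k$, and let $\m B$ be $\m U^\h\bPhi\m U$ with its diagonal set to zero. The definition of $\m b^\star$ gives
\[
\m t_k^\h\m Z\m g_k=\m x_k^\h\m g_k+\kappa\rho_k,\qquad
\rho_k=\sum_{i\ne j}V_{ki}b_i^\star\,\bar\theta_iB_{ij}\theta_j\,N_{jk}.
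\]
The variables $\bar\theta_i\theta_j$, $i\ne j$, are orthonormal, and $\sum_i|B_{ij}|^2\le\|\bPhi\|_2^2$. Therefore
\[
\E_{\bTh}\sum_k|\rho_k|^2\le CK\max_{k,i}|V_{ki}|^2 .
\]
By \eqref{eq:haar}, the right side is at most $K^{1/2}$ w.o.p. So $\sum_k|\rho_k|^2=o_P(K)$.

Applying \eqref{eq:haar} to $\m V$ also gives $\m t_k^\h\m Z\m t_k=1-\hat\varepsilon+o_P(1)$, uniformly in $k$. By Cauchy--Schwarz and the triangle inequality,
\[
\Big(\sum_k|\m x_k^\h\m g_k|^2\Big)^{1/2}\le\Big((1-\hat\varepsilon+o_P(1))\tr(\m G^\h\m Z\m G)\Big)^{1/2}+o_P(\sqrt K).
\]
Since $\tr(\m G^\h\m Z\m G)\ge\alpha K$, this and \eqref{eq:red} bound \eqref{eq:ratio} by $1-\hat\varepsilon+o_P(1)$. By Lemma~\ref{lem:emp}, the bound equals $\gamma_\infty/(1+\gamma_\infty)+o_P(1)$. As $\gamma_\infty$ is bounded, the theorem follows.

\section{Proof of Theorem~\ref{th:rzf}}\label{app:rzf}

If $\kappa=0$ or all $\varphi_j$ are equal, then $g_\star$ is an RZF filter on $\mathcal S$, by part 3) of Lemma~\ref{lem:zeta}.

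Conversely, let $\kappa>0$ and $\gamma_{\rm RZF}=\gamma_\infty$. By \eqref{eq:dist}, some sequence $t_n/(x+\xi_n)$ converges to $g_\star$ almost everywhere on $\mathcal S$. So $1/g_\star$ is a pointwise limit of affine functions. By continuity, $\omega(x)=ax+b$ on $\mathcal S$, with $(a,b)\ne(0,0)$. Then $\overline{\zeta(x)}=\Upsilon(\zeta(x))$ on $\mathcal S$ for the rational function
\[
\Upsilon(\zeta)=\Psi(\zeta)\big(a\Psi(\zeta)+b\big)/\zeta .
\]
Since $\Psi$ has real coefficients, $\Psi\circ\Upsilon=\Psi$ at infinitely many points, and hence identically. Degrees multiply under composition, so $\Upsilon$ has degree one. But $\Upsilon$ has a pole at every $\varphi_j$, so these are all equal. The claim for large $J$ now follows from \eqref{eq:tail}.

For the last claim, take a small rational $\theta>0$, $\kappa=1/\theta$ and $\alpha=\theta$. Let $\bPhi$ have $\theta K$ eigenvalues equal to $1$ and $nK$ eigenvalues equal to $1/n$. As $n\to\infty$, we have $\Psi(\zeta)\to1+\zeta+\theta\zeta/(\zeta-1)$. By uniqueness, $\zeta(z)\to\zeta_\theta(z-1)$, where $\zeta_\theta$ and $\mu_\theta$ belong to the spectrum $\theta\delta_1$. In the variable $y=x-1$, the measures $\mu$ and $x\omega\,d\mu$ therefore converge weakly to $\mu_\theta$ and $y\,d\mu_\theta$. Their supports stay bounded, by Lemma~\ref{lem:zeta}. The first four moments of the Mar\v cenko--Pastur law $\mu_\theta$ are
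\[
\theta,\qquad\theta+\theta^2,\qquad\theta+3\theta^2+\theta^3,\qquad\theta+6\theta^2+6\theta^3+\theta^4 .
\]
For $g=2-x=1-y$ we have $xg=1-y^2$, and \eqref{eq:gamma} gives
\[
\lim_{n\to\infty}\gamma(g)=\frac{(1-\theta-\theta^2)^2}{\mathrm{var}_{\mu_\theta}(y^2)+\kappa(\theta^2+\theta^3)+\alpha(1+O(\theta))}=\frac{1+O(\theta)}{3\theta}.
\]
Scale an RZF filter as $g=(1+\xi)/(x+\xi)$. For every $\xi$, we have $xg\le\max(1,x)$ and $g\ge1/\max(1,x)$. The denominator of \eqref{eq:gamma} is at least $\kappa\int x\omega g^2d\mu$. Thus
\[
\limsup_{n\to\infty}\gamma_{\rm RZF}\le\frac{(1+\theta)^2}{\kappa\int y(1+y)^{-2}d\mu_\theta}\le(1+\theta)^2(2+\theta)^2 ,
\]
by Jensen's inequality for the probability measure $y\,d\mu_\theta/\theta$. Choose $\theta$ small and then $n$ large.

\section{Proof of Theorem~\ref{th:rate}}\label{app:rate}

Constants may now depend on the spectrum. By \eqref{eq:dist}, $\gamma_\infty-\gamma_J$ is comparable to $E_J=\min_{g\in\mathcal P_J}\|g-g_\star\|_\varrho^2$.

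\subsection{Regularity of $g_\star$}

The local analysis of $\zeta$ is as in \cite{SC,HHN}. On $\mathcal S$, \eqref{eq:repsi} shows that $\Psi'(\zeta)\ne0$, so $\omega$ is real analytic. At a boundary point $x_0$ of $\mathcal S$, the value $\zeta_0=\zeta(x_0)$ is real and $\int(\zeta_0-s)^{-2}d\nu=1$. This means $\Psi'(\zeta_0)=0$. So $\mathcal S$ is a finite union of intervals.

Suppose that $\Psi''(\zeta_0)\ne0$. For $x$ near $x_0$, the equation $\Psi(\zeta)=x$ has two roots near $\zeta_0$, and their product is analytic in $x$. For $x\in\mathcal S$ the roots are conjugate, so the product equals $x\omega(x)$. If $x_0=0$, the product vanishes at $0$, because $\omega$ is bounded. In either case, the restriction of $g_\star$ to $\mathcal S$ extends analytically across $x_0$.

Without cusps, this restriction is therefore analytic near $\overline{\mathcal S}$. A function analytic near a finite union of compact intervals can be approximated on them uniformly by polynomials, with geometrically decreasing error \cite{Walsh}. This proves part 1).

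Now let $\zeta_0$ be any cusp and $x_0=\Psi(\zeta_0)$. Since $\int(\zeta_0-s)^{-3}d\nu=0$, there are eigenvalues on both sides of $\zeta_0$, so $\zeta_0>0$. Also $\Psi'''(\zeta_0)=-6\int(\zeta_0-s)^{-4}d\nu<0$. Local inversion gives a solution of $\Psi(\zeta)=z$ as a convergent series in the principal cube root,
\[
\zeta_0+b\,e^{i\pi/3}(z-x_0)^{1/3}+\cdots,\qquad b>0 .
\]
It lies in $\C^+$ for $z\in\C^+$ near $x_0$, so it equals $\zeta(z)$. Hence a punctured neighborhood of $x_0$ lies in $\mathcal S$. Moreover $x_0>0$, because $\omega$ is bounded. With $d=x-x_0\to0$, we get $|\zeta(x)|^2-\zeta_0^2\sim b\zeta_0\sgn(d)|d|^{1/3}$. Since $\kappa>0$, there is $a\ne0$ such that
\begin{equation}\label{eq:cusp}
g_\star(x)-g_\star(x_0)\sim a\sgn(d)|d|^{1/3},\qquad |g_\star''(x)|\le C|d|^{-5/3},\qquad c|d|^{1/3}\le\frac{d\varrho}{dx}\le C|d|^{1/3}.
\end{equation}

\subsection{Upper Bound}

Extend $g_\star$ from $\overline{\mathcal S}$ to a function on $[0,L]$ that is $C^2$ away from the cusp points. In the variable $\theta$ given by $x=L(1+\cos\theta)/2$, convolve it with the normalized Jackson kernel $(\sin(n\theta/2)/\sin(\theta/2))^6$, where $n=\lceil J/3\rceil$. The result lies in $\mathcal P_J$. The kernel is even and at most $CJ(1+J|\theta|)^{-6}$.

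Let $r$ be the distance to the nearest cusp point. For $r\le2/J$, H\"older continuity bounds the error by $CJ^{-1/3}$. For $r>2/J$, shifts smaller than $r/2$ contribute at most $CJ^{-2}r^{-5/3}$, by evenness and \eqref{eq:cusp}. Larger shifts contribute at most $Cr^{1/3}(Jr)^{-5}$. The error is thus at most $CJ^{-1/3}(1+Jr)^{-5/3}$, and
\[
E_J\le C\int_0^\infty J^{-2/3}(1+Jr)^{-10/3}r^{1/3}\,dr\le CJ^{-2}.
\]

\subsection{Lower Bound}

Put $x=x_0+r\sin\theta$ for $|\theta|\le\pi$, with $r>0$ small and fixed. Take a smooth nonzero $\chi\ge0$ supported in $(2,3)$, and let $\psi_J(\theta)=\sum_n\chi(n/J)\sin n\theta$. Poisson summation gives $|\psi_J(\theta)|\le CJ(1+J|\theta|)^{-3}$. Also $\psi_J(y/J)/J\to\psi(y)=\int\chi(s)\sin(sy)\,ds$.

The function $\psi_J(\theta)\cos\theta$ is orthogonal to all trigonometric polynomials of degree less than $J$. Hence
\[
I_J=\int_{-\pi}^{\pi}\big(g_\star(x)-g(x)\big)\psi_J(\theta)\cos\theta\,d\theta
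\]
has the same value for all $g\in\mathcal P_J$. Take the constant $g=g_\star(x_0)$. Dominated convergence and \eqref{eq:cusp} give
\[
J^{1/3}I_J\to ar^{1/3}\int\sgn(y)|y|^{1/3}\psi(y)\,dy=\sqrt3\,\Gamma(\tfrac43)\,ar^{1/3}\int\chi(s)s^{-4/3}ds\ne0 .
\]
For arbitrary $g\in\mathcal P_J$, Cauchy--Schwarz and \eqref{eq:cusp} give
\[
|I_J|^2\le\int|g_\star-g|^2|\sin\theta|^{1/3}|\cos\theta|\,d\theta\int\psi_J^2\,|\sin\theta|^{-1/3}d\theta\le C\|g-g_\star\|_\varrho^2\,J^{4/3}.
\]
Thus $E_J\ge cJ^{-2}$ for large $J$. Since $E_J$ is nonincreasing, the bound holds for all $J$ after decreasing $c$.

\end{document}
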